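# Discrete-time Mean-field Stochastic $H_2/H_\infty$ Control: The Worst-case Solvability Ratio Is Asymptotic to $\frac2\pi\log K/\log\log K$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the $H_2/H_\infty$ problem for time-varying discrete-time mean-field systems with horizon $K$ has a linear feedback solution valid for all initial states. Firstly, the coupled matrix-valued equations are shown to be uniquely solvable once $\gamma/\gamma_*$ exceeds an explicit number depending only on $K$. Here $\gamma$ is the prescribed attenuation level and $\gamma_*$ is the optimal one. Secondly, we construct systems of large dimension that have no solution although $\gamma/\gamma_*$ is large. The two bounds agree in their leading constant: the least ratio that guarantees solvability for all systems, of all dimensions, is $(2/\pi+o(1))\log K/\log\log K$.

## 1 Introduction

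This paper concerns the system

$$
\begin{cases}
x(k+1)=Ax(k)+\tilde A\,\mathbf Ex(k)+B\nu(k)+\tilde B\,\mathbf E\nu(k)+Fu(k)\\
\qquad\qquad\quad+[Cx(k)+\tilde C\,\mathbf Ex(k)+D\nu(k)+\tilde D\,\mathbf E\nu(k)]\,\omega(k),\\
z(k)=\begin{bmatrix}\Phi x(k)\\ \Psi u(k)\end{bmatrix},\quad \Psi^T\Psi=I,\quad x(0)=x_0\in R^n,\quad 0\le k\le K .
\end{cases}\tag{1.1}
$$

All matrices may depend on $k$. The noise is a martingale difference sequence with conditional variance one. The control $u(k)$ and the disturbance $\nu(k)$ are square integrable and measurable with respect to $\mathcal F_{k-1}=\sigma(\omega(0),\dots,\omega(k-1))$. The $H_2/H_\infty$ problem asks for a state feedback that keeps the gain from $\nu$ to $z$ below $\gamma$ and minimizes the output energy against the worst-case disturbance feedback.

This Nash game formulation is due to Limebeer, Anderson and Hendel [2]. It was carried over to stochastic systems in [3, 4]. For (1.1), Zhang and Ma [1] proved that the problem is solvable if four coupled matrix-valued equations are, and they left the solvability of those equations open. Ma, Mou and Ho [5] later gave a necessary and sufficient mean-field bounded real lemma and characterized open-loop solutions. In [6], solvability of the game in Hilbert spaces was shown to be equivalent to that of coupled Riccati operator equations. In continuous time, [7] solves the coupled equations on short intervals and for a particular heat equation, while general global solvability remains a hypothesis.

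Let $\gamma_*$ be the infimum of the closed-loop gain over all feedbacks $u=Ux+\tilde U\mathbf Ex$. Clearly $\gamma>\gamma_*$ is necessary. We replace the hypothesis of the main theorem of [1] by an inequality involving only $\gamma/\gamma_*$ and $K$. For instance, $\gamma>20\gamma_*$ suffices whenever $K<4096$, whatever the dimensions and coefficients. We then prove that the least ratio $\rho(K)$ sufficient for all systems satisfies

$$\rho(K)=\Big(\frac2\pi+o(1)\Big)\frac{\log K}{\log\log K}.$$

The splitting into $x-\mathbf Ex$ and $\mathbf Ex$ follows [1, 8]. The other borrowed tools are Arveson's distance formula [9], the norm of triangular truncation [10, 11], elementary estimates for Hankel operators [12], and Jackson's approximation theorem [13].

Section 2 derives estimates for the coupled equations, and Section 3 constructs the unsolvable systems. The main theorems are in Section 4. Section 5 gives a design procedure with numerical values, and Section 6 concludes.

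Notation: $X[x]=\langle x,Xx\rangle$ for self-adjoint $X$. Norms of random vectors are $L^2$ norms, and norms of sequences are $l^2$ norms. $\mathbb A=A+\tilde A$, and likewise for $\mathbb B,\mathbb C,\mathbb D$. Logarithms without a base are natural.

## 2 Estimates for the Coupled Matrix-valued Equations

We regard (1.1) as the recursion

$$x(k+1)=\mathcal A_kx(k)+\mathcal B_k\nu(k)+\mathcal G_ku(k)$$

between Hilbert spaces of square integrable $\mathcal F_{k-1}$- and $\mathcal F_k$-measurable vectors. A *pair* $(M,\mathbb M)$ of matrices denotes the operator $\xi\mapsto M(\xi-\mathbf E\xi)+\mathbb M\mathbf E\xi$. If $X=(M,\mathbb M)$, then

$$\mathcal B_k^*X\mathcal A_k=(B^TMA+D^TMC,\ \mathbb B^T\mathbb M\mathbb A+\mathbb D^TM\mathbb C),$$

and all similar products are pairs. At $k=0$ the state and inputs are deterministic, so only the second member of a pair is present.

With $S_k=\mathcal A_k+\mathcal B_kV_k+\mathcal G_kU_k$, the four coupled equations are

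$$
\begin{cases}
U_k=-\mathcal G_k^*X_{k+1}S_k,\qquad \gamma^2V_k=\mathcal B_k^*P_{k+1}S_k,\\
X_k=S_k^*X_{k+1}S_k+\Phi^T\Phi+U_k^*U_k,\\
P_k=S_k^*P_{k+1}S_k+\Phi^T\Phi+U_k^*U_k-\gamma^2V_k^*V_k,\\
X_{K+1}=P_{K+1}=0,\qquad H_k:=\gamma^2I-\mathcal B_k^*P_{k+1}\mathcal B_k>0 .
\end{cases}\tag{2.1}
$$

In the notation of [1], $P=-(P_1,Q_1)$ and $X=(\tilde P_1,\tilde Q_1)$. We have corrected an extra term $I_q$ and the signs of the two mean gains in its arXiv version.

By rescaling $\nu$ we take $\gamma=1$ in this section. Put $\mathcal R_k=I+\mathcal G_k^*X_{k+1}\mathcal G_k$. The *extended output* of a trajectory on an interval $J=[s,t)$ is

$$\zeta=\big(z(s),\dots,z(t-1),X_t^{1/2}x(t)\big).$$

**Lemma 2.1** Suppose (2.1) holds on $J$. If $\nu=Vx$, then

$$\|\zeta\|^2=X_s[x(s)]+\sum_{j\in J}\mathcal R_j[u(j)-U_jx(j)].\tag{2.2}$$

If $u=Ux$, then

$$\|\zeta\|^2-(X_t-P_t)[x(t)]-\|\nu\|^2=P_s[x(s)]-\sum_{j\in J}H_j[\nu(j)-V_jx(j)].\tag{2.3}$$

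*Proof* Expand $X_{j+1}[x(j+1)]$ and $P_{j+1}[x(j+1)]$ around $S_jx(j)$ and add the running costs. The first line of (2.1) cancels the cross terms. Now sum over $j$. ∎

Let $\tau_b$ be the norm of the map taking a $b\times b$ operator matrix to its strictly lower triangular part. Clearly $\tau_2=1$. The next lemma is known [9, 10, 11].

**Lemma 2.2** We have $\tau_b\le\frac1\pi\log b+O(1)$. If all corners $(T_{ij})_{i\ge r>j}$ of a $b\times b$ operator matrix $T$ have norm at most $h$, then its strictly lower triangular part has norm at most $\tau_bh$.

*Proof* For $|k|<b$,

$$1_{\{k>0\}}=\frac12+\sum_{\lambda^b=-1}\frac{\lambda^k}{b(\lambda-1)},\qquad\text{and}\qquad \sum_{\lambda^b=-1}\frac1{b|\lambda-1|}=\frac1\pi\log b+O(1).$$

Multiplying $T_{ij}$ by $\lambda^{i-j}$ is a unitary conjugation, which gives the first claim. Arveson's formula states that the distance from $T$ to the block upper triangular matrices equals the largest corner norm. This gives the second claim. ∎

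For the rest of the section let $\gamma_*<\varepsilon<1/7$ and $a=(1-\varepsilon)^{-1}$. Let $Y_t[x]$ be the least value of $\sum_{j\ge t}\|z(j)\|^2$ when $x(t)=x$ and $\nu=0$. Fix $k$, and assume that (2.1) has been solved at all later times, with

$$0\le X_t-P_t\le\varepsilon X_t,\qquad X_t\le a^2Y_t\tag{2.4}$$

for $k<t\le K+1$.

Fix a feedback with gain at most $\varepsilon$. For a disturbance $\nu$ on $J=[s,t)\subset[k,K+1)$, let $\zeta^0(\nu)$ be the extended output under this feedback from $x(s)=0$. If $\nu$ is extended by zero, the output energy from time $t$ onward is at least $Y_t[x(t)]$. Hence

$$\|\zeta^0(\nu)\|\le a\varepsilon\|\nu\|.\tag{2.5}$$

**Lemma 2.3** At time $k$, (2.1) has a unique solution, and it consists of pairs.

*Proof* We omit the indices. By (2.5) on $[k,k+1)$, we have $\|X^{1/2}\mathcal B\|\le a\varepsilon$. Since $0\le P\le X$, this gives $H_k\ge(1-a^2\varepsilon^2)I$.

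Let $x^+=\mathcal Ax+\mathcal B\nu+\mathcal Gu$. The equation $u=-\mathcal G^*Xx^+$ determines $u$ from $(x,\nu)$ and yields

$$X^{1/2}x^+=(I+X^{1/2}\mathcal G\mathcal G^*X^{1/2})^{-1}X^{1/2}(\mathcal Ax+\mathcal B\nu).$$

Therefore $\nu\mapsto\mathcal B^*Px^+$ is a contraction with constant $a^2\varepsilon^2$. So the gain equations are uniquely solvable. Their coefficients are pairs, hence so is their solution. ∎

For $J=[s,t)\subset[k,K+1)$, consider the extended outputs with $x(s)=0$ and arbitrary $u$. Those with $\nu=0$ form a space $\mathcal S_0$, and those with $\nu=Vx$ form a space $\mathcal S_V$. Both are closed, because $\|\zeta\|\ge\|u\|$. Let $\Pi_0$ be the orthogonal projection onto $\mathcal S_0$. Let $f(J)$ be the least constant such that $\|\nu\|\le f(J)\|\zeta\|$ on $\mathcal S_V$; it is finite.

**Lemma 2.4** Every trajectory on $J$ with $u=Ux$ and $\nu=Vx$ satisfies

$$\|\Pi_0\zeta\|\le a\varepsilon f(J)\|\zeta\|,\qquad \|\nu\|\le a^2\varepsilon\,(f(J)+2)\,\|\zeta\|.$$

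*Proof* To $\zeta_1\in\mathcal S_V$, with disturbance $\nu_1$, assign $\zeta_2=\zeta_1-\zeta^0(\nu_1)\in\mathcal S_0$. On controls this map is the identity plus a strictly causal operator, so it is bijective. By (2.5), the sine of the angle between $\zeta_1$ and $\zeta_2$ is at most $a\varepsilon f(J)$. Thus

$$\operatorname{dist}(\zeta_2,\mathcal S_V)\le a\varepsilon f(J)\|\zeta_2\|\quad\text{for all }\zeta_2\in\mathcal S_0 .$$

Polarizing (2.2) gives $\zeta\perp\mathcal S_V$, and the first inequality follows.

Let $\tilde x,\tilde\zeta$ be generated from the zero state by the feedback $U$ and the same sequence $\nu$. By (2.3) and (2.4), $\|\tilde\zeta\|\le a\|\nu\|$. By (2.5), $\operatorname{dist}(\tilde\zeta,\mathcal S_0)\le a\varepsilon\|\nu\|$. Polarizing (2.3), we obtain

$$\|\nu\|^2=\langle\zeta,\tilde\zeta\rangle-\langle x(t),(X_t-P_t)\tilde x(t)\rangle\le\big(a^2\varepsilon f(J)+a\varepsilon+a\varepsilon\big)\|\zeta\|\|\nu\|.\qquad∎$$

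**Lemma 2.5** If $\tau_ba^2\varepsilon<1$ and $|J|\le b^j$, then $f(J)+2\le2(1-\tau_ba^2\varepsilon)^{-j}$.

*Proof* Parametrize $\mathcal S_V$ by $v(i)=\mathcal R_i^{1/2}(u(i)-U_ix(i))$. By (2.2) this is an isometry. So $f(J)$ is the norm of the strictly causal operator $T:v\mapsto\nu$. The operator belonging to a subinterval is a compression of $T$. Hence $f$ is monotone, and it vanishes on single points.

Suppose $v$ is supported before time $r$. Then $X_r[x(r)]\le\|v\|^2$ by (2.2), and Lemma 2.4 applies on $[r,t)$. Thus every corner of $T$ has norm at most $a^2\varepsilon(f(J)+2)$.

Split $J$ into at most $b$ intervals $J_i$ of length at most $b^{j-1}$. Lemma 2.2 gives

$$f(J)\le\max_if(J_i)+\tau_ba^2\varepsilon\,(f(J)+2).$$

The claim follows by induction on $j$. ∎

## 3 Construction of Unsolvable Systems

We first construct exact stationary equilibria in which $X$ and $P$ differ by a relative amount $\mu$. Repeated use of them raises $\mu$ from order $\varepsilon^2$ to a constant, while the uncontrolled gain stays below $\varepsilon$. A constant gap then forces (2.1) to break down.

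Fix $\eta\in(0,1/4)$ and put $C_0=4/\eta$. Let $\mu_0>0$ be small, depending only on $\eta$. Set

$$\ell=\log(1/\varepsilon),\qquad\varepsilon_1=\varepsilon\ell^{-1/2},\qquad\varepsilon_2=\varepsilon^{3/2}\ell^3.$$

Throughout, $\varepsilon$ is sufficiently small. The symbol $o(\cdot)$ refers to $\varepsilon\to0$ with $\eta,\mu_0$ fixed, uniformly in all other variables. Constants in $O(\cdot)$ are absolute. *Negligible* means $O(\varepsilon^j)$ for every $j$.

We work in $L^2$ of the unit circle, with variable $\lambda$. Let $L^2_{\ge k}$ and $L^2_{<k}$ be the closed spans of the $\lambda^j$ with $j\ge k$ and $j<k$. Their projections are $\Pi_{\ge k}$ and $\Pi_{<k}$. The disc algebra is denoted by $\mathfrak A$.

**Lemma 3.1** Let $\varepsilon^2/C_0\le\mu\le\mu_0$. There are continuous functions $\alpha,G$ and $p>0$ on the circle, and $c,d,h,\beta\in\mathfrak A$ with $1/d\in\mathfrak A$, with the following properties. Write $\Omega=G+\beta$ and $p_+=\max p$.

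(i) $|\alpha|=1$, $\beta(0)=0$, $\alpha-Gc\in\mathfrak A$, and

$$\bar\alpha\Omega d=\bar h,\qquad p|\Omega|^2=1-|d|^{-2},\qquad c=\Pi_{\ge0}(p\bar\Omega\alpha).$$

(ii) $p=1+o(\mu)$ and $\|G\|_\infty\le(1-\eta+o(1))\varepsilon$. If $\mu=\mu_0$, then $\|G\|_\infty=o(\varepsilon)$.

(iii) Both $\alpha$ and $\bar\alpha$ are within $O(\sqrt\mu)+o(1)$ of $\mathfrak A$ in the uniform norm.

(iv) The supremum of $\langle(p_+-p)v,v\rangle+\|\Pi_{\ge0}cv\|^2$ over unit vectors $v\in L^2_{<0}$ equals $\mu p_+$.

(v) There is $c_0$ with $\overline{c-c_0}\in\mathfrak A$ and $\|c_0\|_\infty=O(\sqrt\mu)$, such that the operator $c_0\Pi_{<0}G$ has norm $o(\varepsilon\sqrt\mu)$.

(vi) Both $\alpha$ and $c_0\bar\alpha$ are uniformly within $O(\varepsilon^2)$ of trigonometric polynomials of degree at most $T$. Here $T$ is independent of $\mu$ and

$$\log T=(1+o(1))\frac{\pi\ell}{2(1-\eta)\varepsilon}.$$

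*Proof* The map $\theta=\log\frac{1+\lambda}{1-\lambda}$ identifies the disc with the strip $|\operatorname{Im}\theta|<\pi/2$ and sends $0$ to $0$. We write $t=\operatorname{Re}\theta$ and $g^\sharp(\theta)=\overline{g(\bar\theta)}$. Primes denote derivatives in $\theta$.

*Step 1: two profiles.* Let $\delta\in[\sqrt\mu/4,\sqrt\mu]$, to be chosen in Step 6, and put $R=\delta/\varepsilon_1$. Note that $R\to\infty$. We distinguish two cases.

| Case | $M$ | $r_0$ | $\sigma$ | $\psi_\infty$ | turning slope |
|---|---|---|---|---|---|
| A: $\mu<\varepsilon\ell^6$ | $1$ | $1/2$ | $\coth^2r_0$ | $\pi/(2+2\sigma)$ | $\varepsilon_1$ |
| B: $\mu\ge\varepsilon\ell^6$ | $\mu/(\varepsilon\ell^4)$ | $\ell^{-2}$ | $-1$ | $M\tanh r_0$ | $\varepsilon\ell$ |

In both cases $R/M\le\varepsilon^{-1/2}\ell^4$. In case B we also have $M\ge\ell^2$ and $\ell^{9/2}/4\le R/M\le\ell^{9/2}\mu^{-1/2}$.

Let $\hat r(t)=\varepsilon^2$ and $\hat\psi(t)=0$ for $t\le1/\varepsilon$. Then let $\log\hat r$ increase continuously until $\hat r=R$, with slope

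- $\varepsilon\ell$ while $\hat r<M/\ell^2$ (the quick stage);
- $(1-\eta)\varepsilon/\pi$ while $M\ell^3<\hat r<R/\ell^3$ (the main stage);
- $\varepsilon_1$ otherwise.

This motion is interrupted once, when $\hat r=r_0$. After a wait of length $1/\varepsilon$, the function $\log(1+\hat\psi)$ increases with the turning slope until $\hat\psi=\psi_\infty$. After another wait of length $1/\varepsilon$, the profile $\hat r$ resumes.

The main stage has length at most $\pi\ell/(2(1-\eta)\varepsilon)$, and it is empty if $\mu=\mu_0$. The other parts have total length $o(\ell/\varepsilon)$. So both profiles are constant for $t\ge L-1/\varepsilon$, for some

$$L=(1+o(1))\frac{\pi\ell}{2(1-\eta)\varepsilon}$$

independent of $\mu$ and $\delta$.

Define the entire functions $\log r$ and $\log(1+\psi)$ by convolving $\log\hat r$ and $\log(1+\hat\psi)$ with the Gaussian of variance $1/\varepsilon$. On $|\operatorname{Im}\theta|\le5$, each differs from its profile at $t$ by $o(1)$. Each has first derivative $O(\varepsilon\ell)$ and second derivative $O(\varepsilon^{3/2}\ell)$. Slopes at distance more than $\varepsilon^{-2/3}$ from $t$ contribute negligibly; "near" a stage will mean within this distance of it.

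The *turning zone* is the interval on which $\hat\psi$ moves, enlarged by $1/(2\varepsilon)$ on each side. Up to negligible errors, $r=r_0$ inside it and $\psi$ is locally constant outside it.

Put

$$d=e^{i\psi}\cosh r,\qquad h=e^{i\sigma\psi}\sinh r\,\exp\Big[-\Big(\frac{\pi r'}{2\sinh r}\Big)^2\Big],\qquad p=\frac{|d|^2-1}{|h|^2}.$$

Since $\arg r=O(\varepsilon\ell)$, both $d$ and $h$ are invertible in $\mathfrak A$.

From now on, $r$, $\psi$ and their derivatives are evaluated at $t$ unless an argument is shown. Set

$$\chi=(1+\sigma)\psi,\qquad N=1+r+\psi/r_0,\qquad \xi=r'\coth r+\psi'+\varepsilon_2N.$$

Then $0\le N'/N=O(\varepsilon\ell^3)$. The prescribed slopes give

$$\sup r'=(1+o(1))\delta,\qquad r'=o(\delta)\ \text{ where }\hat r\le R/\ell,\qquad \psi'/r_0+\varepsilon_2N=o(\delta).\tag{3.1}$$

In particular $\xi=O(\delta)+o(1)$. The logarithmic derivatives of $d$ and $h$ are $O(\xi)$ on the strip.

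*Step 2: the weight $p$.* Let $\theta=t\pm i\pi/2$. Outside the turning zone, up to a negligible error,

$$p=\Big(1-\frac{2\sin^2\operatorname{Im}r(\theta)}{|\sinh r(\theta)|^2}\Big)\exp\Big[2\operatorname{Re}\Big(\frac{\pi r'(\theta)}{2\sinh r(\theta)}\Big)^2\Big].$$

If $r\ge\ell^2$, then $p-1$ is negligible. Otherwise $\operatorname{Im}r(\theta)=\pm\pi r'/2+O(\varepsilon^{3/2}\ell r)$ and $\sinh r(\theta)=(1+O(\varepsilon\ell^3))\sinh r$. Hence the fraction and the exponent both equal $\frac{\pi^2}2(r'/\sinh r)^2+o(\varepsilon^2)$. This quantity is $O(\varepsilon^2\ell^2)$, so $p=1+o(\varepsilon^2)$.

In the turning zone, put $y=\operatorname{Im}\psi(\theta)$. Up to a negligible error,

$$p=e^{2\sigma y}\big(1+(e^{-2y}-1)\coth^2r_0\big).$$

In case A the linear term cancels, and $p=1+O(\varepsilon_1^2)$. In case B we have $y=O(\varepsilon\ell Mr_0)$, and $p=1+O(\mu/\ell)$. Thus $p=1+o(\mu)$ everywhere.

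*Step 3: splitting $d/\bar h$.* Define

$$g(s)=\frac{d(s+i\pi)-d(s-i\pi)}{2\pi i\,h^\sharp(s)},\qquad c(\theta)=c_-+\int_{-\infty}^{\infty}\frac{g(s)\,ds}{1+e^{s-\theta}}.$$

The function $g$ is analytic and has Gaussian decay on $|\operatorname{Im}s|\le1$. By shifting the contour, $c$ extends continuously to $|\operatorname{Im}\theta|\le\pi$, has limits at $\pm\infty$, and satisfies $c(t+i\pi)-c(t-i\pi)=2\pi i\,g(t)$. Hence the two formulas

$$m^\sharp(\theta)=\frac{d(\theta\pm i\pi)}{h^\sharp(\theta)}-c(\theta\pm i\pi),\qquad 0\le\mp\operatorname{Im}\theta\le\pi/2,$$

agree on the real axis. They define $m\in\mathfrak A$, and on the boundary

$$d/\bar h=c+\bar m.\tag{3.2}$$

Choose the constant $c_-$ so that $m(0)=1/(h(0)d(0))$. Up to a negligible error, $c_-=\tanh(\varepsilon^2)$.

Taylor expansion of $r(t\pm i\pi)$ outside the turning zone, and of $\psi(t\pm i\pi)$ inside it, gives

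$$g=g_0+O(\varepsilon_2N),\qquad g_0=\frac{e^{i\chi}}\pi\big(\sin\pi r'+i\coth r_0\,\sinh\pi\psi'\big),\qquad g_0'=O(\varepsilon_2N).$$

Now $c'$ is the convolution of $g$ with $\frac14\cosh^{-2}(\theta/2)$. On each horizontal line of the closed strip, this kernel has integral one and is $O(e^{-|t|})$. The integral of $|c'|$ over $t\notin[0,L]$ is negligible, and $L\varepsilon_2=o(1)$. Therefore

$$c'(\theta)=g_0(t)+O(\varepsilon_2N),\qquad c(\theta)=e^{i\chi}\Gamma(t)+o(N),\qquad \Gamma:=e^{-i\chi}\int_{-\infty}^tg_0.\tag{3.3}$$

*Step 4: $m$ has no zeros.* On the boundary, $d/\bar h=e^{i\chi}(1+O(\xi))\coth r$. Thus

$$e^{-i\chi}\bar m=(1+O(\xi))\coth r-\Gamma+o(N),\qquad m(\theta)-m(\bar\theta)=O(\xi\coth r).\tag{3.4}$$

We claim that

$$N+\coth r=O(|m|).\tag{3.5}$$

- Before the turn, $\Gamma=r+o(1)$ and $r\le1/2+o(1)$, so $\coth r$ dominates.
- During the turn in case A, $\Gamma=b_0+(\frac12-b_0)e^{-i\chi}+o(1)$, where $b_0=\frac12\tanh1<\frac12$. Again $\coth r$ dominates.
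- After the turn in case A, $\operatorname{Im}\Gamma=b_0-\frac12+o(1)$ and $\operatorname{Re}\Gamma=b_0+(r-\frac12)(1+O(\delta^2))+o(1)$. For $r\le10$ we have $\xi=o(1)$ and use the imaginary part of (3.4). For $r\ge10$ we use the real part.
- In case B, $\chi=0$ and $\Gamma=r(1+O(\delta^2))+i\psi\coth r_0+o(N)$. During the turn, $\coth r-\Gamma=(1-i\psi)\coth r_0+o(N+\coth r)$. After it, $\psi\coth r_0=(1+o(1))M$ and $\coth r\le2M$, so $M+r=O(|\coth r-\Gamma|)$.

This proves (3.5) for small $\mu_0$. Consequently $m(\bar\theta)/m(\theta)=1+O(\xi)$ on the boundary. The winding number of $m$ is therefore zero, and $1/m\in\mathfrak A$.

*Step 5: properties (i)–(iii).* Put

$$\alpha=\frac{hm}{\bar h\bar m},\qquad\Omega=\frac{hm}{d\bar m},\qquad\beta_1=\frac{hm}{dm^\sharp},\qquad\beta=\beta_1-\beta_1(0),\qquad G=\Omega-\beta.$$

By (3.2), $\alpha-Gc=hm/d+\beta c\in\mathfrak A$. Also

$$p\bar\Omega\alpha=c+\bar m-1/(\bar h\bar d),$$

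and $\bar m-1/(\bar h\bar d)\in L^2_{<0}$ by the choice of $c_-$. The remaining identities in (i) are immediate.

The function $hm/(hm)^\sharp$ is invertible in $\mathfrak A$ and equals $\alpha(1+O(\xi))$ on the boundary. This gives (iii).

We have $\beta_1(0)=O(\varepsilon^2)$, and

$$|\Omega-\beta_1|=\Big|\frac hd\Big|\,\frac{|m(\theta)-m(\bar\theta)|}{|m(\bar\theta)|}=O\Big(\frac\xi{N+\coth r}\Big).\tag{3.6}$$

The terms $\psi'$ and $\varepsilon_2N$ of $\xi$ contribute $o(\varepsilon)$ to the last fraction. The remaining term contributes at most $(r'/r)(1+r)/(N+\coth r)$. Near the quick stage, $(1+r)/(N+\coth r)=O(\ell^{-2})$. Away from the quick and main stages, $r'/r=O(\varepsilon_1)$. So $G=o(\varepsilon)$ except near the main stage.

Near the main stage, $r\ge M\ell^3/2$, $r'=o(1)$ and $\varepsilon_2N=o(r')$. At $\theta=t\pm i\pi/2$ we then have

$$d/\bar h=e^{i\chi}(1\pm i\pi r'+o(r')),\qquad c(\theta)-c(\bar\theta)=\pm i\pi e^{i\chi}r'(1+o(1)).$$

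By (3.2), $|m(\theta)-m(\bar\theta)|=(1+o(1))\pi r'$. Moreover $|m|=(1+o(1))r$ and $|h/d|=1+o(1)$. So the left side of (3.6) equals

$$(1+o(1))\,\pi r'/r\le(1-\eta+o(1))\varepsilon .$$

This completes (ii).

*Step 6: properties (iv)–(vi).* Put $c_0(\theta)=c(\theta)-c(\bar\theta)$. Then $\overline{c-c_0}=c^\sharp\in\mathfrak A$. By (3.1) and (3.3), $\|c_0\|_\infty\le(\pi+o(1))\delta$. This also bounds the norm of the Hankel operator $\Pi_{\ge0}c\,\Pi_{<0}=\Pi_{\ge0}c_0\Pi_{<0}$.

Its matrix is $(\hat c_{i+j+1})_{i,j\ge0}$. Testing on the vectors $(\lambda^j)_{j\ge0}$ with real $\lambda$ shows that its norm is at least $(1-\lambda^2)|dc/d\lambda|=2|c'(t)|$. By (3.1) and (3.3), the norm is thus at least $(2+o(1))\sin(\pi\delta)/\pi$.

Hence the supremum in (iv) is less than $\mu p_+$ for $\delta=\sqrt\mu/4$, and greater than $\mu p_+$ for $\delta=\sqrt\mu$. The functions $p$ and $c$ depend continuously on $\delta$ in the uniform norm, so some $\delta$ gives (iv).

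The operator bound in (v) is clear if the main stage is empty. Otherwise let $\hat r(t_1)=R/\ell^2$ and $\varphi=(1+e^{-\varepsilon(\theta-t_1)})^{-1}\in\mathfrak A$. The main stage and the region $\hat r\ge R/\ell$ lie on opposite sides of $t_1$, at distance $(\log\ell)/\varepsilon_1$ from it. Thus $\varphi G=o(\varepsilon)$ and $c_0(1-\varphi)=o(\delta)$. Since $\varphi(\theta)-\varphi(\bar\theta)=O(\varepsilon)$, the commutator $[\varphi,\Pi_{<0}]$ has norm $O(\varepsilon)$. Now (v) follows from

$$c_0\Pi_{<0}G=c_0(1-\varphi)\Pi_{<0}G+c_0\Pi_{<0}\varphi G+c_0[\varphi,\Pi_{<0}]G.$$

Finally, by (3.2), (3.3) and (3.5), the functions $\alpha$ and $c_0$ have $t$-derivatives $O(1)$ on the boundary lines. Their variation over $t\notin[0,L]$ is negligible. On the circle $|d\theta/d\lambda|=\cosh t$. So $\alpha$ and $c_0\bar\alpha$ differ negligibly from functions with Lipschitz constant $O(e^L)$.

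Jackson's theorem approximates a function with Lipschitz constant $\Lambda$ within $O(\Lambda/T)$ by a trigonometric polynomial of degree $T$. Taking $T=\lceil\varepsilon^{-2}e^L\rceil$ proves (vi). ∎

We next assemble finite systems backward in time. For the moment they are complex, their dimensions vary with time, and the control is free of cost. A *step* transforms a triple $(X,P,Z)$ of Hermitian forms on a finite-dimensional space in one of two ways.

- A *control step* $(A,F)$ requires $F^*XF>0$. With $S=A-F(F^*XF)^{-1}F^*XA$, it produces $(S^*XS,\ S^*PS,\ A^*ZA)$. The input may be absent, in which case $S=A$.
- A *disturbance step* $(A,B)$ requires $B^*PB<I$ and $B^*ZB<\varepsilon^2I$. With $V=(I-B^*PB)^{-1}B^*PA$ and $S=A+BV$, it produces $(S^*XS,\ S^*PS-V^*V,\ Z')$, where $Z'[x]=\max_\nu\big(Z[Ax+B\nu]-\varepsilon^2\|\nu\|^2\big)$.

A triple is *reached* if it is obtained by steps from $(I,I,I)$ in some dimension. Several copies of one sequence of steps may be run in parallel, together with idle coordinates.

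The form $Z$ records the uncontrolled gain. Consider a sequence of steps starting from some $Z\ge0$, and let $x_{\rm end}(x,\nu)$ be the final state under zero control. By successive Schur complements, all the requirements on $Z$ hold if and only if $Z[x_{\rm end}(0,\nu)]<\varepsilon^2\|\nu\|^2$ for $\nu\ne0$. The resulting third form is then

$$\max_\nu\big(Z[x_{\rm end}(x,\nu)]-\varepsilon^2\|\nu\|^2\big).\tag{3.7}$$

Call $\mu$ *available* if a scalar triple $(1,1-\mu,Z)$ with $Z\le C_0$ is reached.

**Lemma 3.2** If $\mu$ is available and $0\le X-P\le\mu X$, then one more step reaches a triple $(X,P,Z)$ with

$$Z\le X+(C_0-1)(X-P)/\mu .$$

*Proof* Let $W=(X-P)/\mu$ act in dimension $n$. Take $n$ copies of the given sequence and $n$ idle coordinates. Then apply the step without input given by $Ax=(W^{1/2}x,(X-W)^{1/2}x)$. ∎

**Lemma 3.3** If $\mu\in[\varepsilon^2/C_0,\mu_0]$ is available, then $2T+2$ more steps reach a scalar triple $(1,1-\mu',Z)$ with

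$$\mu-\varepsilon^3\le\mu'\le\mu,\qquad Z\le C_0/2 .$$

If $\mu=\mu_0$, then moreover $Z\le(1+o(1))(1-\mu')$.

*Proof* Take the functions of Lemma 3.1. Below, $\kappa$ stands for any quantity of size $O(\sqrt\mu)+o(1)$.

*Step 1: continuations.* Let $x\in L^2$, and let $(i,j)$ be $(k,k)$ or $(k+1,k)$. A *continuation* of $x$ at $(i,j)$ is a pair $u\in L^2_{\ge i}$, $\nu\in L^2_{\ge j}$ such that $y=x+u+G\nu$ satisfies

$$v:=\bar\alpha y\in L^2_{<i},\qquad \nu=\Pi_{\ge j}(p\bar\Omega y).$$

Finding one amounts to solving

$$\Pi_{<i}\big(\alpha v-G\,\Pi_{\ge j}(p\bar\Omega\alpha v)\big)=\Pi_{<i}x,\qquad v\in L^2_{<i}.\tag{3.8}$$

By (iii), the compression of $\alpha$ to $L^2_{<i}$ and its adjoint are bounded below by $1-\kappa$. The term containing $G$ has norm $O(\varepsilon)$. So the operator in (3.8) is invertible. The continuation therefore exists, is unique, and satisfies $\|v\|\le(1+\kappa)\|x\|$.

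Define

$$X_{ij}[x]=p_+\|y\|^2,\qquad P_{ij}[x]=\langle py,y\rangle-\|\nu\|^2.$$

At $(k,k)$ we have $\nu=\Pi_{\ge k}cv=\Pi_{\ge k}c_0v$. By (iv) and shift invariance,

$$0\le X_{kk}-P_{kk}\le\mu X_{kk}.$$

Also by (iv), there is $x_*\in L^2_{<0}$ with $X_{00}[x_*]=1$ and $P_{00}[x_*]=1-\mu'$, where $\mu'\ge\mu-\varepsilon^3$.

*Step 2: these forms are related by steps.* Absorbing the first input of a continuation into $x$ gives a continuation at the next position, with the same $y$. So it suffices to check that this first input is the one prescribed by a step.

From $(k,k)$ the next state is $x^+=x+u_k\lambda^k$. Let $\alpha_0=\alpha-Gc$. By (i), the continuation of $\alpha_0(0)\lambda^k$ at $(k+1,k)$ is

$$u=\lambda^k(\alpha_0-\alpha_0(0)),\qquad\nu=\lambda^kc,\qquad y=\lambda^k\alpha .$$

Hence $\alpha_0(0)\neq0$ and $X_{k+1,k}[\lambda^k]>0$. The continuation of $x$ satisfies $\langle y,\lambda^k\alpha\rangle=0$. Thus $x^+$ is $X_{k+1,k}$-orthogonal to $\lambda^k$. This is the control step $A=I$, $F=\lambda^k$.

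From $(k+1,k)$ the next state is $x^+=x+\nu_k\lambda^kG$. By (i), the continuation of $d(0)\lambda^kG$ at $(k+1,k+1)$ is

$$u=\lambda^k\beta d,\qquad\nu=\lambda^k(d-d(0)),\qquad y=\lambda^k\Omega d .$$

Now let $y,\nu$ belong to $x$. The $P_{k+1,k+1}$-product of $x^+$ with $d(0)\lambda^kG$ equals

$$\langle py,\lambda^k\Omega d\rangle-\langle\nu,\lambda^k(d-d(0))\rangle=\nu_k\overline{d(0)}.$$

Thus $\nu_k=B^*P_{k+1,k+1}x^+$ for $B=\lambda^kG$. Also $P_{k+1,k+1}[B]=O(\varepsilon^2)$. This is the disturbance step $(I,B)$.

Restrict all forms to the span of $x_*$ and the vectors $\lambda^k,\lambda^kG$ with $0\le k<T$. Lemma 3.2 reaches $(X_{TT},P_{TT},Z_T)$ with

$$Z_T\le X_{TT}+C_0(X_{TT}-P_{TT})/\mu .$$

We apply the $2T$ steps just described, and then the step without input given by $1\mapsto x_*$. It remains to control the third form.

*Step 3: the third form.* At $(T,T)$, the vector $y-\Pi_{<T}x=\Pi_{\ge T}\alpha v+\Pi_{<T}G\nu$ has norm at most $\kappa\|x\|$. Hence

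$$\|\nu\|\le\|c_0y\|\le\|c_0\Pi_{<T}x\|+\kappa\sqrt\mu\,\|x\|.$$

Apply this to $x=Gw$, where $w$ is a polynomial of degree less than $T$. By (ii) and (v),

$$Z_T[Gw]\le q\,\varepsilon^2\|w\|^2,\qquad q=(1-\eta)^2(1+\kappa)+C_0\kappa^2+o(1).$$

We choose $\mu_0$ so small that $q\le1-\eta$. When $\mu=\mu_0$, property (ii) allows $q=o(1)$ instead. All steps are thus admissible, and (3.7) gives

$$Z\le Z_T[x_*]/(1-q).$$

By (vi), $\Pi_{\ge T}(\bar\alpha x_*)$ and $\Pi_{\ge T}(c_0\bar\alpha x_*)$ have norm $O(\varepsilon^2)\|x_*\|$. So $\Pi_{<T}\bar\alpha x_*$ solves (3.8) at $(T,T)$ up to an error of that size. The true continuation of $x_*$ therefore has $\|y-x_*\|+\|\nu\|=O(\varepsilon^2)\|x_*\|$. It follows that $Z_T[x_*]\le(1+o(1))\|x_*\|^2$.

Finally, let $y,\nu$ belong to the continuation of $x_*$ at $(0,0)$, and put $y_1=y-\Omega\nu$. Then $\Pi_{<0}y_1=x_*$. Since $\langle py,\Omega\nu\rangle=\|\nu\|^2$ and $p|\Omega|^2\le1$,

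$$(\min p)\|x_*\|^2\le\langle py_1,y_1\rangle\le\langle py,y\rangle-\|\nu\|^2=1-\mu'.$$

Hence $Z\le(1+o(1))(1-\mu')/(1-q)$, which gives both assertions. ∎

**Lemma 3.4** A scalar triple with $Z<\varepsilon^2P/2$ is reached in at most $\varepsilon^{-3}T$ steps.

*Proof* Consider a scalar triple $(1,P,Z)$ with $0<P\le1$ and $Z\le C_0/2$. The disturbance step with $B^2=\varepsilon^2/C_0$ and $A=1-B^2P$ turns it into $(1,P-B^2P^2,Z')$ with $Z'\le C_0$. Starting from $(1,1,1)$, this makes $\varepsilon^2/C_0$ available.

Lemma 3.3 followed by the same step raises an available $\mu\le\mu_0$ by at least $\varepsilon^2/(2C_0)$. Any excess over $\mu_0$ is removed by Lemma 3.2. After at most $2C_0\varepsilon^{-2}$ rounds, $\mu_0$ is available. One more use of Lemma 3.3 gives $(1,P,Z)$ with $P=1-\mu_0+o(1)$ and $Z\le(1+o(1))P$.

Add an idle coordinate, and apply the control step with $F=(1,-1)^T$ and $A=(1,P)^T/(1+P)$. Here $S=(\frac12,\frac12)^T$. The result $(X_1,P_1,Z_1)$ satisfies

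$$P_1=\frac{1+P}4,\qquad Z_1=\frac{Z+P^2}{(1+P)^2},\qquad\frac{Z_1}{P_1}\le\frac{4P}{(1+P)^2}+o(1)\le q_1<1,$$

where $q_1$ depends only on $\eta$. Let $\mathcal C$ be the whole sequence of steps used so far, and let $n$ be its starting dimension.

Suppose a scalar triple $(X_2,1,Z_2)$ with $X_2>0$ and $Z_2\le1$ has been reached. Take $n$ copies of it and apply $\mathcal C$. Multiplying $X$ by a positive scalar changes none of the matrices $S,V$. By (3.7), the result is $(X_2X_1,P_1,Z_3)$ with $Z_3\le Z_2Z_1$. A step without input normalizes $P$ to one again.

Thus each repetition multiplies $Z/P$ by at most $q_1$. A number of repetitions proportional to $\ell$ suffices. The total number of steps is at most a constant depending on $\eta$ times $\ell\varepsilon^{-2}T$. ∎

## 4 Main Results

We use the solution concept of [1], with gains that do not depend on $x_0$.

**Definition 4.1** The $H_2/H_\infty$ problem is *solvable* at level $\gamma$ if there are feedbacks

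$$u^*=U(k)x+\tilde U(k)\mathbf Ex,\qquad \nu^*=V(k)x+\tilde V(k)\mathbf Ex$$

such that:

1) under $u^*$, the gain from $\nu$ to $z$ with $x_0=0$ is less than $\gamma$;

2) for every $x_0$, the feedback $\nu^*$ minimizes $\gamma^2\|\nu\|^2-\|z\|^2$ against $u^*$, and $u^*$ minimizes $\|z\|^2$ against $\nu^*$.

**Theorem 4.2** Let $b\ge2$ be an integer and let $\gamma_*/\gamma<\varepsilon<1$. Suppose that $\tau_b\varepsilon<(1-\varepsilon)^2$ and

$$2\sqrt\varepsilon\le(1-\varepsilon)^2\Big(1-\frac{\tau_b\,\varepsilon}{(1-\varepsilon)^2}\Big)^{\lceil\log_b(K+1)\rceil}.\tag{4.1}$$

Then (2.1) has a unique solution, and its gains solve the $H_2/H_\infty$ problem for (1.1) at level $\gamma$. Moreover,

$$Y_k\le P_k\le X_k\le(1-\varepsilon)^{-2}Y_k .$$

Thus the output energy under $(u^*,\nu^*)$ is within the factor $(1-\varepsilon)^{-2}$ of the disturbance-free optimum.

*Proof* Take $\gamma=1$. Condition (4.1) forces $\varepsilon<1/7$. We prove (2.4) by backward induction; it is trivial at $K+1$.

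Assume (2.4) at all times after $k$. Lemma 2.3 extends the solution uniquely to time $k$. For $J=[k,K+1)$, Lemma 2.5 and (4.1) give $a^2\varepsilon(f(J)+2)\le\sqrt\varepsilon$.

Consider the trajectory from $x(k)=x$ with $u=Ux$ and $\nu=Vx$. By Lemmas 2.1 and 2.4,

$$X_k[x]=\|\zeta\|^2,\qquad (X_k-P_k)[x]=\|\nu\|^2\le\varepsilon\|\zeta\|^2,\qquad\|\Pi_0\zeta\|^2\le\varepsilon\|\zeta\|^2 .$$

The output $\zeta-\zeta^0(\nu)$ is disturbance-free and starts from $x$. Its distance from $\mathcal S_0$ is therefore $Y_k[x]^{1/2}$. With (2.5) we get

$$\sqrt{1-\varepsilon}\,\|\zeta\|\le\operatorname{dist}(\zeta,\mathcal S_0)\le Y_k[x]^{1/2}+a\varepsilon^{3/2}\|\zeta\|.$$

For $\varepsilon<1/7$ we have $\sqrt{1-\varepsilon}-a\varepsilon^{3/2}\ge1-\varepsilon$. Hence $X_k\le a^2Y_k$, and the induction is complete.

The verification follows [1]. Identities (2.2) and (2.3) on $[0,K+1)$ give property 2). For $x_0=0$ and $u=Ux$, the map $\nu\mapsto\nu-Vx$ is boundedly invertible, and $H_k\ge(1-a^2\varepsilon^2)I$. So (2.3) gives property 1). Taking $\nu=0$ in (2.3) gives $Y_k\le P_k$. ∎

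Let $\rho(K)$ be the infimum of the numbers $\rho$ with the following property: every system (1.1) with horizon $K$, of any dimensions, is solvable at every level $\gamma>\rho\gamma_*$.

**Theorem 4.3** We have

$$\lim_{K\to\infty}\rho(K)\,\frac{\log\log K}{\log K}=\frac2\pi .$$

The lower bound holds already for systems without noise or mean-field terms. It also holds when $\gamma_*$ is replaced by the gain under $u=0$.

*Proof* Fix $\eta\in(0,1/4)$.

*Upper bound.* By Lemma 2.2, choose $b$ with $\tau_b\le\frac{1+\eta}\pi\log b$. Put

$$\frac1\varepsilon=(1+2\eta)\frac2\pi\frac{\log K}{\log\log K}.$$

The logarithm of the left side of (4.1) is $-(\frac12+o(1))\log\log K$. The logarithm of the right side is at least

$$-\Big(\frac{1+\eta}{2(1+2\eta)}+o(1)\Big)\log\log K .$$

So (4.1) holds for large $K$, and $\rho(K)\le1/\varepsilon$.

*Lower bound.* Now put

$$\frac1\varepsilon=(1-2\eta)\frac2\pi\frac{\log K}{\log\log K}.$$

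Then $\log T=\big(\frac{1-2\eta}{1-\eta}+o(1)\big)\log K$. Hence $\varepsilon^{-3}T<K$ for large $K$.

Take the sequence from Lemma 3.4 and append the scalar data $A=1$, $B=\sqrt{2/P}$. These satisfy $B^2Z<\varepsilon^2$ and $1-B^2P=-1$. Insert identity steps until there are $K$ steps in all, and regard the complex spaces as real ones. Read in reverse order, the steps define a deterministic system at times $0,\dots,K-1$. Set $\Phi(k)=0$ for $k<K$, and set $\Phi(K)=A(K)=I$ and $B(K)=F(K)=0$. By the discussion preceding (3.7), the uncontrolled gain of this system is less than $\varepsilon$.

We now restore the control cost. Take $\Psi=I$ and replace each $F$ by $sF$. The gain $U=-(I+s^2F^TXF)^{-1}sF^TXA$ tends to zero as $s\to\infty$, and $A+sFU$ tends to the matrix $S$ of the control step. Hence, for large $s$, equations (2.1) with $\gamma=1$ are solvable at times $K,\dots,1$, and $H_0$ has a negative eigenvalue. The solution is unique and continuous in the data, because at each time $B=0$ or $F=0$.

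Pad all matrices with zeros to obtain constant dimensions. Then perturb each $A(k)$ slightly to make it invertible. The strict inequalities persist. So $\gamma_*<\varepsilon$, while (2.1) has no solution at $\gamma=1$.

It remains to exclude every solution in the sense of Definition 4.1. Suppose one exists. Its trajectories are deterministic, so only the mean gains $\mathbb U=U+\tilde U$ and $\mathbb V=V+\tilde V$ act on them. By property 1), the deterministic disturbance problem against $\mathbb U$ is strictly convex. So is the control problem against $\mathbb V$. Dynamic programming gives value matrices $-P'_k$ and $X'_k$ for these two problems, with $I-B^TP'_{k+1}B>0$. Along their unique optimal trajectories,

$$\nu(k)=B^TP'_{k+1}x(k+1),\qquad u(k)=-F^TX'_{k+1}x(k+1).$$

Therefore

$$(I-BB^TP'_{k+1}+FF^TX'_{k+1})\,x(k+1)=A\,x(k).$$

Since each $A(k)$ is invertible, every map $x_0\mapsto x(k)$ is injective, hence bijective. The optimality relations thus hold for all states. So $(X',P',\mathbb U,\mathbb V)$ solves (2.1), which is a contradiction.

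Hence $\rho(K)\ge1/\varepsilon$. Letting $\eta\to0$ completes the proof. ∎

**Remark 4.4** The constant has two sources. Triangular truncation allows $f$ to grow like $K^{\varepsilon/\pi}$. The induction for the gap $X-P$ closes as long as $f$ stays below order $\varepsilon^{-1/2}$. Section 3 shows that neither exponent can be improved.

**Remark 4.5** Theorem 4.3 is a worst-case statement. Its examples are time-varying, and their dimensions grow very rapidly with $K$. A particular system may be solvable at a much smaller ratio.

**Remark 4.6** The estimates behind Theorem 4.2 use only the Hilbert space form of the dynamics. The theorem therefore holds without change when the noise also multiplies $u$ and $\mathbf Eu$.

## 5 Algorithm and Numerical Example

Theorem 4.2 certifies in advance that the backward recursion of [1] will not break down.

i) Find any state feedback, possibly $u=0$, and an upper bound $\gamma_0$ for its gain. The bounded real lemma of [1] or [5] can be used for this.

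ii) Check (4.1) for some $\varepsilon>\gamma_0/\gamma$, for example with $b=2$ and $\tau_2=1$.

iii) For $k=K,\dots,0$, solve the linear equations in the first line of (2.1) and update $X_k$ and $P_k$. By Lemma 2.3, alternating between the two gain equations converges with ratio at most $\varepsilon^2/(1-\varepsilon)^2$.

**Example 5.1** Table 1 evaluates (4.1) with $b=2$. Each row applies to every system (1.1) in the stated range of horizons.

**Table 1** Ratios that guarantee solvability

| Condition | Horizon | Left side of (4.1) | Right side at the largest horizon | Bound on $(1-\varepsilon)^{-2}$ |
|---|---|---|---|---|
| $\gamma>20\gamma_*$ | $K<2^{12}$ | 0.4472 | 0.4554 | 1.109 |
| $\gamma>30\gamma_*$ | $K<2^{25}$ | 0.3651 | 0.3769 | 1.071 |
| $\gamma>50\gamma_*$ | $K<2^{58}$ | 0.2828 | 0.2834 | 1.042 |

## 6 Conclusion

The coupled equations of discrete-time mean-field $H_2/H_\infty$ control are uniquely solvable under an explicit condition on $\gamma/\gamma_*$ and the horizon alone. Over all systems, the least sufficient ratio is asymptotic to $\frac2\pi\log K/\log\log K$. We have not determined the lower order terms, nor whether time-invariant systems attain the same constant.

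## References

[1] Zhang W and Ma L, Discrete-time mean-field stochastic $H_2/H_\infty$ control, arXiv:1607.00451, 2016.

[2] Limebeer D J N, Anderson B D O, and Hendel B, A Nash game approach to mixed $H_2/H_\infty$ control, *IEEE Trans. Automatic Control*, 1994, 39(1): 69–82.

[3] Chen B S and Zhang W, Stochastic $H_2/H_\infty$ control with state-dependent noise, *IEEE Trans. Automatic Control*, 2004, 49(1): 45–57.

[4] Zhang W, Huang Y, and Zhang H, Stochastic $H_2/H_\infty$ control for discrete-time systems with state and disturbance dependent noise, *Automatica*, 2007, 43(3): 513–521.

[5] Ma H, Mou C, and Ho D W C, Open-loop $H_2/H_\infty$ control for discrete-time mean-field stochastic systems, *IEEE Trans. Automatic Control*, 2024, 69: 6074–6088.

[6] Li C, Hou T, Zhang W, and Deng F, Stochastic bounded real lemma and $H_\infty$ control of difference systems in Hilbert spaces, arXiv:2601.05460, 2026.

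[7] Shen M, Zhang W, Meng Q, and Tang M, A Riccati approach to mixed $H_2/H_\infty$ closed-loop games for infinite-dimensional stochastic systems, arXiv:2610.00756, 2026.

[8] Elliott R, Li X, and Ni Y H, Discrete time mean-field stochastic linear-quadratic optimal control problems, *Automatica*, 2013, 49(11): 3222–3233.

[9] Arveson W, Interpolation problems in nest algebras, *J. Functional Analysis*, 1975, 20: 208–233.

[10] Angelos J R, Cowen C C, and Narayan S K, Triangular truncation and finding the norm of a Hadamard multiplier, *Linear Algebra Appl.*, 1992, 170: 117–135.

[11] Mathias R, The Hadamard operator norm of a circulant and applications, *SIAM J. Matrix Anal. Appl.*, 1993, 14(4): 1152–1167.

[12] Peller V V, *Hankel Operators and Their Applications*, Springer, New York, 2003.

[13] Zygmund A, *Trigonometric Series*, 2nd ed., Cambridge University Press, 1959.
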